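# One Seed for All Objectives: The Price of Derandomizing Gradientless Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradientless Descent (GLD) adds a random vector to the current point and keeps the result if it is better. Its trial vectors never depend on the objective, so fixing the seed turns it into a list of moves. We ask how long one list must be to work for all well-conditioned objectives at once. We show that a list of $O(nQ\log n\log(1/\epsilon))$ moves reduces the optimality gap by a factor $\epsilon$ on every smooth, strongly convex function on $\mathbb R^n$ with condition number $Q$. The guarantee extends to smooth Polyak–Łojasiewicz functions and is invariant under monotone transformations. The standard bounds for deterministic direct search are quadratic in $n$. We then prove that on the Polyak–Łojasiewicz class no choice of directions and radii avoids the factor $\log n$. For $Q$ between an absolute constant and $n^{1/50}$, the shortest list that halves the gap has length $\Theta(nQ\log n)$, whereas a random list needs only $O(nQ)$ moves.

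## 1 Introduction

We study the minimization of $f:\mathbb R^n\to\mathbb R$ by the simplest form of direct search: try a move, and keep it if $f$ decreases. Golovin, Karro, Kochanski, Lee, Song and Zhang [GKK+19] showed that Gaussian moves make this procedure, Gradientless Descent, converge in $\widetilde O(nQ\log(1/\epsilon))$ evaluations at condition number $Q$. GLD does not even adapt its step size. Every direction and every radius can be written down before the first evaluation. Their analysis says that each objective is solved by most such lists. We reverse the quantifiers and ask whether one list solves every objective.

The theory of deterministic direct search suggests that this should cost a factor of $n$. Methods that poll a positive spanning set have evaluation bounds proportional to $n^2$ in the nonconvex, convex and strongly convex settings [Vic13, DV16, KR14]. No choice of positive spanning set improves this factor in those bounds [DVZ16]. Random directions reduce it to $n$ [GRVZ15, BGR20], and this gap is a main motivation for randomized direct search. See the survey [DRRZ24].

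Deterministic methods do better when they compute new directions from earlier answers. Finite differences estimate a gradient with $n+1$ values. Comparisons estimate its direction with $\widetilde O(n)$ queries, which supports normalized and accelerated gradient methods [ZL24, RM26]. A fixed list cannot assemble such an estimate, since the current point is its only record of the answers. Peng, Tang and Jia [PTJ26] observe that fixing a seed makes a method deterministic, and show that deterministic methods cannot fully exploit low curvature trace. Their bounds also apply to finite differences, so they do not exceed $O(n)$ evaluations per gradient step. Our lower bound does.

Logarithmic losses from a fixed order are known for Gauss–Seidel and cyclic coordinate descent on quadratics, where they come from triangular truncation [Osw94, SH15]. Our upper bound has a related mechanism. Our lower bound must handle arbitrary vectors, which may repeat, cancel one another, or have very different lengths.

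### 1.1 Our contributions

Our algorithms draw $O(n)$ Gaussian directions once and cycle through them. The usual analysis of deterministic search credits a set of directions with the gain from its best member. We add up the gains from all its members, and show that their interference costs only a logarithm. Our main result is that every list pays this logarithm.

**Theorem 1 (Informal restatement of Theorems 9 and 11 and Corollary 12).** *One fixed list reduces the optimality gap by a factor $\epsilon$ in $O(nQ\log n\log(1/\epsilon))$ evaluations on every smooth Polyak–Łojasiewicz (PL) function with condition number $Q$. For $Q_0\le Q\le n^{1/50}$, where $Q_0$ is an absolute constant, every list needs $\Omega(nQ\log n)$ evaluations to halve the gap of some such function. The optimal list for finding $\epsilon$-stationary points of smooth functions has length $\Theta(n\epsilon^{-2}\log n)$ in the corresponding range.*

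The upper bound covers strongly convex objectives, their low-rank extensions and their monotone transforms. The functions in the lower bound are not claimed to be convex. Whether the logarithm is also necessary for strongly convex functions remains open.

**Table 1.** Dependence of the number of evaluations on the dimension.

| Method | Dependence on $n$ | Deterministic | Moves fixed in advance |
|---|---|---|---|
| Positive spanning sets [Vic13, DV16] | $O(n^2)$ | Yes | No |
| Probabilistic descent [GRVZ15] | $O(n)$ | No | No |
| Gradient direction estimates [ZL24] | $\widetilde O(n)$ | Yes | No |
| GLD [GKK+19] | $O(n)$ | No | Yes |
| This paper | $O(n\log n)$ | Yes | Yes |
| Every list, on PL functions (this paper) | $\Omega(n\log n)$ | Yes | Yes |

## 2 Preliminaries

Norms are Euclidean or operator norms, $a_\pm=\max(\pm a,0)$, and $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. A function is *1-smooth* if its gradient is 1-Lipschitz. Its *gap* at $x$ is $f(x)-f^*$, where $f^*=\inf f$.

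**Definition 2.** A *list* is a sequence of moves $v_1,\dots,v_T\in\mathbb R^n$. Its run on $f$ from $x_0$ evaluates $y_t=x_{t-1}+v_t$. It sets $x_t=y_t$ if $f(y_t)<f(x_{t-1})$, and $x_t=x_{t-1}$ otherwise.

This is the template of [GKK+19, Section 3], with one trial per iteration. The run is unchanged when $f$ is composed with a strictly increasing function.

**Definition 3.** The class $\mathcal F_n(Q)$ consists of the 1-smooth functions on $\mathbb R^n$ that are bounded below and satisfy the PL inequality
$$\|\nabla f(x)\|^2\ge\tfrac2Q\,(f(x)-f^*)\qquad\text{for all }x.$$

If $f$ is $\alpha$-strongly convex and $\beta$-smooth, then $f/\beta\in\mathcal F_n(Q)$ with $Q=\beta/\alpha$. The gap of $f/\beta$ lies between $\|x-x^*\|^2/(2Q)$ and $\|x-x^*\|^2/2$.

**Definition 4.** Vectors $u_1,\dots,u_m\in\mathbb R^n$ form a *frame* if, for every $z$,
$$\frac1m\sum_i\langle u_i,z\rangle^2\le4\|z\|^2,\qquad \frac1m\sum_i\langle u_i,z\rangle_-\ge\frac14\|z\|.$$
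Put $\Lambda=1+\lceil\log_2m\rceil$. A *pass at level $\gamma$* is the list $hu_1,\dots,hu_m$ with $h=\gamma/(16m\Lambda)$.

## 3 Analysis of Descent Passes

No single move of a fixed list is guaranteed to help, because the gradient may be orthogonal to it. We therefore analyze a whole pass. Proofs are in Appendix A.

### 3.1 Step Size

**Theorem 5.** *Let $f$ be 1-smooth and $\|\nabla f(x_0)\|\ge\gamma$. A pass at level $\gamma$ from $x_0$ decreases $f$ by at least $\gamma^2/(128\Lambda)$.*

Many frame vectors point downhill at the start of the pass, but the gradient changes before they are tried. The next lemma bounds the total effect of this change. Its proof is a dyadic splitting, as in the Rademacher–Menshov inequality.

**Lemma 6.** *Let $f$ be 1-smooth, let $(u_i)$ be a frame, and suppose $x_i-x_{i-1}\in\{0,hu_i\}$ for each $i$. For every $S\subseteq\{1,\dots,m\}$,*
$$\Big|\sum_{i\in S}\langle\nabla f(x_{i-1})-\nabla f(x_0),u_i\rangle\Big|\le2hm^2\lceil\log_2m\rceil .$$

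### 3.2 Gaussian Lists and Low Rank Structure

Frames of linear size exist by a standard one-sided form of Kashin's theorem [Kas77].

**Lemma 7.** *There is an absolute integer $C_0$ such that $C_0n$ independent standard Gaussian vectors form a frame with probability at least $1-e^{-n}$.*

We fix such a frame from now on. For comparison, we record the usual randomized guarantee (cf. [GKK+19, BGR20]).

**Proposition 8.** *Let $f\in\mathcal F_n(Q)$ have initial gap at most $1$. A list of $\lceil70nQ\rceil$ independent $\mathcal N(0,I/(n^2Q))$ moves reaches gap at most $1/2$ with probability at least $0.9$.*

GLD can also replace $n$ by a latent dimension. A fixed list cannot. Fewer than $n$ moves are all orthogonal to some unit vector $a$, and make no progress on the rank-one function $\langle a,x\rangle^2/2$. See [PTJ26] for stronger results of this kind.

### 3.3 Lower Bounds

**Theorem 9.** *There are absolute constants $c,Q_0>0$ with the following property. Let $Q_0\le Q\le n^{1/50}$. For every list of $T\le c\,nQ\log n$ moves there is $f\in\mathcal F_n(Q)$, with $f^*=0$ and $f(0)=1$, such that the run from $0$ has $f(x_T)>1/2$.*

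Here is the idea. Scale the problem so that the gradient is close to a standard Gaussian vector $g$. Random moves then gain a constant per evaluation. Let $P_{t,j}$ project onto the span of the $2^j$ moves nearest in time to $v_t$, and average over $J\asymp\log n$ scales. The vector
$$g-\frac1J\sum_jP_{t,j}\,g$$
is close to $g$ and orthogonal to $v_t$. After the windows are smoothed, it changes by only $O(\sqrt w/J)$ during $w$ moves. It can therefore serve as a Lipschitz gradient if the run travels that far. We use a second Gaussian vector to drive the run sideways at almost no gain.

For an arbitrary list, the run may travel too slowly in many places and at many time scales. We allow progress there, and balance it against the sideways motion by a fixed-point argument. We keep different parts of the run apart by accepting a few moves at random. Finally, an extension theorem turns the prescribed values and gradients into a function, in the spirit of interpolation methods for worst-case analysis [THG17].

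## 4 Fixed-List Algorithms

We give deterministic counterparts of GLD-Search and GLD-Fast. Both are lists, so both are invariant under monotone transformations. In this section $f\in\mathcal F_n(Q)$ has initial gap at most $R^2/2$. For a normalized strongly convex function it suffices that $\|x_0-x^*\|\le R$.

### 4.1 Passes with Binary Search

When $Q$ is unknown, we sweep over the levels.

> **Algorithm 1 (List-Search).** Input: $R$ and $0<r\le R/2$.
> Repeat the following round: for $k=0,\dots,\lceil\log_2(R/r)\rceil$, perform one pass at level $2^{-k}R$.

**Theorem 10.** *Algorithm 1 reaches gap at most $Qr^2$ within $O(nQ\log n\log^2(R/r))$ evaluations.*

### 4.2 Passes with a Known Condition Number

> **Algorithm 2 (List-Fast).** Input: $R$ and $Q$.
> For $s=1,2,\dots$, perform $\lceil64\Lambda Q\rceil$ passes at level $R/\sqrt{2^sQ}$.

**Theorem 11.** *For $0<\epsilon\le1/2$, Algorithm 2 reaches gap at most $\epsilon R^2/2$ within $O(nQ\log n\log(1/\epsilon))$ evaluations. On any monotone transform of a smooth, strongly convex function with condition number $Q$ and $\|x_0-x^*\|\le R$, it reaches $\|x_T-x^*\|\le\epsilon R$ within $O(nQ\log n\log(Q/\epsilon))$ evaluations.*

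**Corollary 12.** *Let $Q_0\le Q\le n^{1/50}$. The shortest list for each of the following tasks has length $\Theta(nQ\log n)$.*

1. *Reach gap at most $1/2$ on every $f\in\mathcal F_n(Q)$ with initial gap at most $1$.*
2. *Visit an iterate with $\|\nabla f(x_t)\|\le Q^{-1/2}$ on every 1-smooth $f$ with initial gap at most $1$.*

## 5 Conclusion

The rate of GLD survives derandomization up to one factor of $\log n$, and on PL functions this loss is unavoidable. Our lower bound is asymptotic, with very large constants. It concerns one halving of the gap, one trial per iteration, and $Q\le n^{1/50}$. Removing these restrictions and deciding the strongly convex case are natural next steps.

## A Proofs of Section 3

**Proof of Lemma 6.** By the first frame inequality, any $k$ of the frame vectors have a sum of norm at most $2\sqrt{mk}$. Put
$$E(a,b)=\sum_{i\in S,\ a<i\le b}\langle\nabla f(x_{i-1})-\nabla f(x_a),u_i\rangle .$$
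Then $E(a,a+1)=0$, and for $a<d<b$,
$$E(a,b)=E(a,d)+E(d,b)+\Big\langle\nabla f(x_d)-\nabla f(x_a),\sum_{i\in S,\ d<i\le b}u_i\Big\rangle .$$
The last term has absolute value at most $4hm\sqrt{(d-a)(b-d)}\le2hm(b-a)$. Bisect $(0,m]$ repeatedly. Each of the $\lceil\log_2m\rceil$ levels contributes at most $2hm^2$. ∎

**Proof of Theorem 5.** Let $S=\{i:\langle\nabla f(x_0),u_i\rangle<0\}$. The decrease at step $i$ is nonnegative. It is also at least $-h\langle\nabla f(x_{i-1}),u_i\rangle-h^2\|u_i\|^2/2$. Sum the latter bound over $S$, and use Lemma 6 and $\|u_i\|^2\le4m$:
$$f(x_0)-f(x_m)\ge\tfrac14mh\gamma-2m^2h^2\Lambda=\frac{\gamma^2}{128\Lambda}.\qquad∎$$

**Proof of Lemma 7.** For $m\ge4n$, the Gaussian operator norm bound gives the first frame inequality except with probability $e^{-m/8}$. For a fixed unit vector $z$, the average $\frac1m\sum_i\langle u_i,z\rangle_-$ has mean $1/\sqrt{2\pi}$. By Gaussian concentration it is at least $0.35$ except with probability $e^{-m/1000}$. The first inequality makes this average 2-Lipschitz in $z$. Take a union bound over a $1/20$-net of the sphere of size at most $41^n$. ∎

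**Proof of Proposition 8.** Write the move as $hu$, with $h=1/(n\sqrt Q)$ and $u$ standard Gaussian. While the gap exceeds $1/2$, we have $\|\nabla f\|\ge Q^{-1/2}$. Integrating the smoothness bound over $\{\langle\nabla f,u\rangle<0\}$ gives an expected decrease of at least $h\|\nabla f\|/\sqrt{2\pi}-h^2n/4\ge1/(7nQ)$. The total decrease is at most $1$, so the failure probability after $T$ moves is at most $7nQ/T$. ∎

### Proof of Theorem 9

We use the dimension-free extension theorem of Wells and Le Gruyer [Wel73, LeG09], in the form given by [DHLL17, Theorem 3.1].

**Lemma 13.** *Let $Y\subseteq\mathbb R^n$, $F:Y\to\mathbb R$ and $D:Y\to\mathbb R^n$. Suppose that for all $y,z\in Y$,*
$$\|D(z)-D(y)\|\le K\|z-y\|,\qquad|F(z)-F(y)-\langle D(y),z-y\rangle|\le K\|z-y\|^2.\tag{1}$$
*Then some function on $\mathbb R^n$ with $7K$-Lipschitz gradient has values $F$ and gradients $D$ on $Y$.*

Until the final rescaling, $J$ is a sufficiently large integer, and
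$$\lambda=2^J,\qquad n=\lambda^{40},\qquad T\le n\lambda,\qquad x_0=y_0=0 .$$
Pad the list with zero moves so that $n/\lambda$ divides $T$. Steps 1–3 are deterministic.

#### Step 1. Removing a small subspace

Cut time into at most $\lambda^2$ *chapters* of length $n/\lambda$. We label them *wild* or *tame* in order. When treating a chapter, let $S$ be the span of the moves in the latest earlier wild chapter, or $\{0\}$ if there is none. A move of the present chapter is *live* if it is not in $S$.

To *scan* an interval of a chapter with parameters $(h,k)$, go through its live moves in order. Pick a move if its distance from the span of the earlier picks of this scan exceeds $h$. Stop at $2k$ picks.

- If there are fewer than $2k$ picks, every live move of the interval is within $h$ of their span.
- Otherwise, call the interval $H$ a *hinge*. Choose $w_H\perp S$ that is orthogonal to no pick, with sign such that at least $k$ picks have negative inner product with it. Fix $k$ such picks and call them *coins*. Put $\rho_H=h\sqrt k/8$.

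Scan each chapter with parameters $(\lambda^2,n/\lambda^3)$. It is wild if it is a hinge, and then $\rho_H^2=n\lambda/64$. Otherwise it is tame.

Cut each tame chapter into *blocks* of length $\lambda^{17}$, and each block into intervals of length $\lambda^{15}$. Scan these intervals with parameters $(1/J,\lambda^{13})$. If a block contains a hinge, designate one as its *small hinge*, for which $\rho_H^2=\lambda^{13}/(64J^2)$. Otherwise call the block *quiet*.

Let $U_0$ be spanned by the picks of the chapter scans, all moves in small hinges, and the picks in quiet blocks. Its dimension is at most $4n/\lambda$. Project the live tame moves onto $U_0^\perp$ and sum their outer products. This matrix has trace at most $T\lambda^4\le n\lambda^5$. Add to $U_0$ its eigenvectors with eigenvalue above $\lambda^6$, and call the result $U$. Then $\dim U\le5n/\lambda$.

Let $P$ project onto $U^\perp$. Live tame moves satisfy
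$$\|Pv_t\|\le\lambda^2,\qquad \|Pv_t\|\le1/J\ \text{ in quiet blocks},\qquad\Big\|P\sum_{t\in I}v_t\Big\|\le\lambda^3\sqrt{|I|},\tag{2}$$
where $I$ indexes any set of such moves.

#### Step 2. Patches

The wild chapters divide the remaining time into at most $\lambda^2+1$ intervals, possibly empty, which we call *eras*. We describe the construction in one era.

Let $\Pi$ project onto the orthogonal complement of the span of $U$ and the moves in the adjacent wild chapters. Then $P-\Pi$ is a projection of rank at most $2n/\lambda$. Moves of the era that are not live have $\Pi v_t=0$. Thus (2), with $\Pi$ in place of $P$, holds for all moves of the era.

The *mass* of a move is $\|\Pi v_t\|/\sqrt{2\pi}$. Set $\sigma=\lambda^{20}$. Starting at the beginning of the era, collect moves until their total mass reaches $\sigma$, and continue up to the start of the next small hinge. The collected moves form a *patch*, and that hinge is a *separator*. Start again after the separator. The last patch ends with the era and may be empty.

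Number the patches $1,\dots,N$. Write the mass of patch $i$ as $\sigma\mu_i$ and its length as $\sigma J\tau_i$. After reaching mass $\sigma$, a patch contains only quiet blocks and at most two partial blocks. Each block has mass at most $\lambda^{19}$. Hence
$$\mu_i\le2+\tau_i,\qquad\text{and}\qquad\mu_i\ge1\ \text{ for }i<N.\tag{3}$$

#### Step 3. A planar fixed point

For $1\le j\le J$, put $r_j=2^j\lambda^8$, so that $r_J=\lambda^9$. Define kernels on $\mathbb Z$ by
$$K_j(i,l)=(r_j-|i-l|)_+/r_j^2 .$$
They are symmetric and have row sums $1$. Consecutive rows are at $\ell_1$-distance $2/r_j$. Sequences indexed by patches are extended by zero.

**Lemma 14.** *There are a set $\mathcal C\subseteq[1,N]$, called the core, unit vectors $e_i\in\mathbb R^2_{\ge0}$, and sequences $c_j:\mathbb Z\to\mathbb R^2$ with the following properties.*

*(a) The core is at distance more than $10r_J$ from $0$ and $N+1$. Every interval $I$ meeting it has $\sum_{i\in I}\tau_i\le|I|$.*

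*(b) The sequence $c_j$ vanishes at distance more than $2r_j$ from $\mathcal C$. Also $\|c_j(i)\|\le C/J$ and $\|c_j(i+1)-c_j(i)\|\le C/(Jr_j)$.*

*(c) The vector $\zeta_i=(1,1/n)+\sum_jc_j(i)$ is a positive multiple of $e_i$.*

*(d) For every interval $I$ and every $j$, $\ \big|\sum_{i\in I}\mu_i\langle c_j(i),e_i\rangle\big|\le Cr_j/J$.*

*(e) Writing $\mu_ie_i=(p_i,q_i)$, we have $\sum_ip_i\le C(\sum_i\tau_i+r_J)$.*

*Proof.* Call an index bad if it is within $10r_J$ of $0$ or $N+1$, or lies in an interval $I$ with $\sum_I\tau_i>|I|$. A finite family of intervals has a subfamily with the same union and overlap at most two. So the number $B$ of bad indices in $[1,N]$ is at most $20r_J+2\sum_i\tau_i$.

We next use a perimeter argument, as in bootstrap percolation. Let $K=\frac1J\sum_jK_j$, and let $W$ initially consist of the indices of $[1,N]$ that are not bad. The quantity $\sum_{i\in W,\,l\notin W}K(i,l)$ is at most $B$. While some $i\in W$ has $(K1_W)(i)<1/4$, delete it. Each deletion lowers this quantity by at least $1/2$. The final set $\mathcal C$ therefore omits at most $3B$ indices. It satisfies (a), and $K1_{\mathcal C}\ge1/4$ on $\mathcal C$.

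Define
$$A_j=\min\Big(1,\frac4J\sum_{j'\ge j}K_{j'}1_{\mathcal C}\Big),\qquad A_{J+1}=0,\qquad a_j=A_j-A_{j+1},\qquad\theta=1-A_1 .$$
Then $0\le a_j\le\frac4JK_j1_{\mathcal C}$, and $a_j$ is $C/(Jr_j)$-Lipschitz. Moreover $\theta=1-\sum_ja_j$ is nonnegative and vanishes on $\mathcal C$.

Fix $e_i=(0,1)$ wherever $\theta_i=0$. Let the other $e_i$ vary over the closed quarter circle, and put $(p_i,q_i)=\mu_ie_i$. By (3), $q\ge1_{\mathcal C}$. Set
$$\psi_j=\frac{a_jp}{K_jq}\ \text{ where }a_j>0,\qquad\psi_j=0\ \text{ elsewhere},\qquad b_j=K_j\psi_j .$$
These sequences depend continuously on the $e_i$, and $0\le\psi_j\le4p/J$. Map each variable $e_i$ to the unit vector along $(\theta_i,\ 1/n+\sum_jb_j(i))$. Brouwer's theorem gives a fixed point. With $c_j=(-a_j,b_j)$, this proves (c).

The support claim in (b) follows from the definitions. By (a) and (3), within distance $3r_j$ of any index where $c_j\ne0$, the sum of the $\mu_i$ is at most $Cr_j$. The entries of $K_j$ are at most $1/r_j$, and change by at most $1/r_j^2$ between consecutive rows. This gives the remaining bounds in (b).

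For (d), put $\Phi(i,l)=K_j(i,l)q_i\psi_j(l)$. Its row sums are $b_j(i)q_i$ and its column sums are $a_j(l)p_l$. In $\sum_I(b_jq-a_jp)$, only pairs $(i,l)$ straddling an endpoint of $I$ survive. Both indices are then within $r_j$ of that endpoint. If any such pair contributes, the endpoint is within $2r_j$ of the core. By (a) and (3), their total is at most $r_j^{-1}\cdot Cr_j\cdot Cr_j/J$.

Finally, $p=0$ on $\mathcal C$, so $\sum_ip_i\le6B+\sum_i\tau_i$. This proves (e). ∎

#### Step 4. Gradients on the patches

Let $g,g'$ be independent standard Gaussian vectors, common to all eras, and put $\bar g=g+g'/n$. In a given era, let $G$ be the $n\times2$ matrix $[\Pi g,\Pi g']$. For an interval $I$ of patch indices, let $P_I$ project onto the span of the vectors $\Pi v_t$ in those patches. Define
$$\Xi_j(i)=\sum_lK_j(i,l)\,P_{[l-2r_j,\,l+2r_j]}\,G\,c_j(i),\qquad\Gamma_i=\Pi\bar g+\sum_j\Xi_j(i).$$
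Each $\Gamma_i$ lies in the range of $\Pi$. If $v_t$ belongs to a patch within distance $r_j$ of $i$, then
$$\langle\Xi_j(i),v_t\rangle=\langle c_j(i),G^\top v_t\rangle.\tag{4}$$
In particular, $\langle\Gamma_i,v_t\rangle=\langle\zeta_i,G^\top v_t\rangle$ on patch $i$. Almost surely this is zero only when $\Pi v_t=0$. Call the move a *descent* if it is negative.

With probability $1-o(1)$, the following estimates hold in every era:
$$\|P_IG\|^2\le C\Big(J+\sigma J\sum_{i\in I}\tau_i\Big),\qquad\|G^\top v_t\|\le C\sqrt J\,\|\Pi v_t\|,\tag{5}$$
$$n/2\le\|P\bar g\|^2\le2n,\qquad\|(P-\Pi)\bar g\|^2\le Cn/\lambda,\qquad|\langle P\bar g,v_t\rangle|\le C\sqrt J\,\|Pv_t\|.\tag{6}$$
These are standard Gaussian tail bounds, with a union bound over polynomially many events. The last one holds for all $t\le T$.

We also need the displacement caused by descents. Let $I$ be a time interval inside patch $i$. Write $\nu$ for its mass and $z$ for the sum of its descents. With probability $1-o(1)$, for all such intervals,
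$$\|G^\top z+\nu e_i\|\le C\lambda^3\sqrt{J|I|}\le C\lambda^{13}J\sqrt{\tau_i}.\tag{7}$$
Indeed, $\langle Ge_i,z\rangle=-\sum_{t\in I}\langle Ge_i,v_t\rangle_-$ has mean $-\nu$. By (2), it is a $\lambda^3\sqrt{|I|}$-Lipschitz function of the standard Gaussian vector $[g,g']e_i$. Conditionally on that vector, the component of $G^\top z$ orthogonal to $e_i$ is a centered Gaussian of variance $\|\Pi z\|^2\le\lambda^6|I|$. Gaussian concentration gives (7).

By (5) and Lemma 14(a),(b),
$$\|\Xi_j(i)\|\le C\sqrt{\sigma r_j/J},\qquad\|\Xi_j(i+1)-\Xi_j(i)\|\le C\sqrt{\sigma/(Jr_j)}.\tag{8}$$
With $g_0=P\bar g$, it follows that
$$\|\Gamma_i-g_0\|^2\le Cn/\lambda.\tag{9}$$

#### Step 5. The intended run

*Retain* all wild chapters, and all separators adjacent to a patch within $2r_J$ of the core of its era. The retained hinges divide the remaining time into *stretches*.

The patch following a retained separator has $\mu_i\ge1$ and $\tau_i\le2r_J+2$. By (7), it contains a descent. So a stretch without descents cannot follow a separator.

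Put $\omega_t=\langle\Gamma_i,v_t\rangle$ on patch $i$, and $\omega_t=0$ outside the patches. We accept exactly the following moves.

1. Accept every descent.
2. Accept each coin of a retained hinge independently with probability $1/2$.
3. In the stretch just before a retained hinge $H$, accept each move that comes after all descents of the stretch and has $\omega_t=0$ and $\langle w_H,v_t\rangle<0$.

The third rule serves to break ties consistently. All accepted moves are live, and the decisions under rules 1 and 3 do not depend on the coin tosses. These rules define $x_t$ and $y_t=x_{t-1}+v_t$.

**Lemma 15.** *With probability $1-o(1)$, we have $\|y_t-y_s\|\ge\rho_H$ whenever at least a quarter of the coins of a retained hinge $H$ occur strictly between times $s$ and $t$.*

*Proof.* Let $H$ have parameters $(h,k)$. Choose $k/4$ of these coins, and condition on all other randomness. Apply Gram–Schmidt to the chosen coins in time order. The $a$th resulting coordinate of $y_t-y_s$ depends only on tosses $a,a+1,\dots$, and toss $a$ changes it by more than $h$.

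Reveal the tosses in reverse order. Each coordinate has conditional probability at least $1/2$ of being at least $h/2$ in absolute value. By Azuma's inequality, at least $k/16$ coordinates do so, except with probability $e^{-k/32}$. Take a union bound over $s,t,H$. ∎

Prescribe at $y_t$ the value
$$F_t=\omega_t+\sum_{s<t\text{ accepted}}\omega_s,\qquad F_0=0 .$$
We also prescribe a gradient $D_t$. On patch $i$, and on an unretained separator following it, put $D_t=\Gamma_i$. At time $0$, use the gradient of the first patch.

On a retained hinge $H$ with $k$ coins, let $Y_H$ consist of its points $y_t$ up to and including the time of coin $k/4$. If $\Gamma^-$ and $\Gamma^+$ belong to the patches just before and after $H$, put
$$\chi_t=\min\big(1,\operatorname{dist}(y_t,Y_H)/\rho_H\big),\qquad D_t=(1-\chi_t)\Gamma^-+\chi_t\Gamma^+ .$$
Then $\chi_t=0$ up to coin $k/4$. By Lemma 15, $\chi_t=1$ from coin $3k/4$ onward.

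#### Step 6. The data are smooth

**Lemma 16.** *The data $(y_t,F_t,D_t)$ satisfy (1) with $K=C$. In particular, coinciding points receive the same data.*

*Proof.* Let $s<t$ and $X=\|y_t-y_s\|$. It suffices to prove (1) with $y=y_s$ and $z=y_t$, since the reverse order follows with twice the constant.

Suppose first that both times lie in one retained hinge $H$. Then $F_s=F_t$ and $D_s\perp y_t-y_s$. Also $|\chi_t-\chi_s|\le X/\rho_H$. We have $\|\Gamma^+-\Gamma^-\|\le C\rho_H$, by (8) for a separator and by (9) for a wild chapter. This settles that case.

Otherwise, let $\Gamma_i$ and $\Gamma_{i'}$ have positive weight in $D_s$ and $D_t$ respectively. By averaging, it suffices to prove
$$\|\Gamma_{i'}-\Gamma_i\|\le CX,\qquad|F_t-F_s-\langle\Gamma_i,y_t-y_s\rangle|\le CX^2.\tag{10}$$
Every retained hinge $H$ between these two patches has at least a quarter of its coins strictly between $s$ and $t$, by the properties of $\chi$. Hence $X\ge\rho_H$.

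If one such hinge is wild, then $X^2\ge n\lambda/64$. All gradients have norm $O(\sqrt n)$. All values are $O(n\lambda)$, by (15) below and $|\omega_t|\le\lambda^3$. The proof of (15) does not use the present lemma. Thus (10) holds in this case.

It remains to treat $i\le i'$ in one era. Decompose
$$\Pi(y_t-y_s)=\sum_{l=i}^{i'}\delta_l,\qquad F_t-F_s=\sum_{l=i}^{i'}\langle\Gamma_l,\delta_l\rangle .$$
Here $\delta_l$ is the projected sum of the descents of patch $l$ during $[s,t)$, with $-\Pi v_s$ or $\Pi v_t$ added if that time belongs to patch $l$. By (5) and (7),
$$G^\top\delta_l=-\nu_le_l+\eta_l,\qquad0\le\nu_l\le\sigma\mu_l,\qquad\|\eta_l\|\le C\lambda^{13}J\sqrt{\tau_l},\tag{11}$$
with $\nu_l=\sigma\mu_l$ for $i<l<i'$. Apply Lemma 14(d) to the interior patches. For the two end patches, use that $\mu_l\le Cr_j$ whenever $c_j(l)\ne0$. This gives
$$\Big|\sum_l\langle\Xi_j(l),\delta_l\rangle\Big|\le\frac CJ\Big(\sigma r_j+\sum_l\|\eta_l\|\Big).\tag{12}$$

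If $i=i'$, or if $[i,i']$ is farther than $2r_J$ from the core, all the $\Gamma_l$ agree and both left sides of (10) vanish. Otherwise a retained separator lies between the two patches, so $X^2\ge\lambda^{13}/(64J^2)$. Put
$$d=i'-i,\qquad r=\max\big(d,\operatorname{dist}([i,i'],\mathcal C),\lambda^8\big),\qquad M=\sigma+\sum_l\nu_l\ \ge d\sigma .$$
Lemma 14(a) gives $\sum_l\tau_l\le3r$. Since $r\le2\lambda^9d$, Cauchy–Schwarz gives $\sum_l\|\eta_l\|\le\lambda^{18}d\le M/\lambda^2$.

The $e_l$ lie in one quadrant, so (5) and (11) imply
$$\frac1{\sqrt2}\sum_l\nu_l-\frac M{\lambda^2}\le\|G^\top(y_t-y_s)\|\le\|P_{[i,i']}G\|\,X\le CX\sqrt{\sigma Jr}.$$
The lower bound on $X$ also gives $\sigma\le X\sqrt{\sigma Jr}$. Therefore
$$d\sigma\le M\le CX\sqrt{\sigma Jr}.\tag{13}$$

The two differences in (10) are the sums over $j$ of
$$\Xi_j(i')-\Xi_j(i)\qquad\text{and}\qquad R_j=\sum_l\langle\Xi_j(l)-\Xi_j(i),\delta_l\rangle .$$
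Only scales with $2r_j\ge\operatorname{dist}([i,i'],\mathcal C)$ contribute.

*Scales with $r_j\ge d$.* Those that contribute have $r_j\ge r/2$. By (8) and (13), their gradient differences total at most $Cd\sqrt{\sigma/(Jr)}\le CX$. By (4),
$$|R_j|=\Big|\sum_l\langle c_j(l)-c_j(i),G^\top\delta_l\rangle\Big|\le\frac{CdM}{Jr_j}.$$
These terms total at most $CM^2/(\sigma Jr)\le CX^2$.

*Scales with $r_j<d$.* If any contributes, then $r\le2d$, and (13) gives $\sigma d/J\le CX^2$. By (8), the norms of $\Xi_j(i)$ and $\Xi_j(i')$ at these scales total at most $C\sqrt{\sigma d/J}\le CX$. This bounds the gradient differences by $CX$, and the terms $\langle\Xi_j(i),y_t-y_s\rangle$ by $CX^2$. By (12), the remaining terms total at most $C\sigma d/J+C\lambda^{18}d\le CX^2$. ∎

**Lemma 17.** *If move $t$ is accepted, then $y_t\ne y_s$ for all $s<t$.*

*Proof.* Suppose $y_s=y_t$. Then $F_s=F_t$ by Lemma 16. So there is no descent in $(s,t]$, and if move $s$ was rejected then $\omega_s=0$. Move $t$ was accepted under rule 2 or 3 for some hinge $H$. Let $I$ be the stretch before $H$, counting time $0$ as part of the first stretch.

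Suppose $s\in I\cup H$. Every accepted move in $(s,t]$ has negative inner product with $w_H$, so $\langle w_H,y_s-x_s\rangle<0$. Thus $s$ is a rejected live move with $\omega_s=0$ and $\langle w_H,v_s\rangle<0$. It comes after all descents of $I$, so rule 3 excludes $s\in I$. If $s\in H$, then $v_t$ equals $v_s$ minus a sum of earlier coins. This puts $v_t$ within $h$ of the span of the earlier picks, a contradiction.

Suppose $s$ precedes $I$. Then $I$ has no descent, so it follows a wild chapter. All moves of that chapter are orthogonal to $w_H$. If $s$ lies in it, then $\langle w_H,y_t-y_s\rangle<0$. If $s$ precedes it, Lemma 15 gives $y_t\ne y_s$. ∎

#### Step 7. The total decrease is small

Fix a time $t$. In each era, let $z$ be the sum of its moves accepted up to time $t$. Estimates (11) and (12) apply to the decomposition of $\Pi z$ into patches, since they use only Steps 3 and 4.

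Across all eras there are at most $2n\lambda^{-17}$ patches, and $\sum\tau_l\le n\lambda^{-19}$. By Cauchy–Schwarz, the errors $\|\eta_l\|$ total at most $CJn\lambda^{-5}$. Summing (12) over scales and eras gives
$$\sum_{s\le t\text{ accepted}}\omega_s=\sum_{\text{eras}}\langle\Pi\bar g,z\rangle+O(n/\lambda).\tag{14}$$
In one era, (11) gives $-\langle\Pi\bar g,z\rangle\le\sigma\sum_l(p_l+q_l/n)+2\sum_l\|\eta_l\|$. Across all eras, $\sigma\sum\tau_l\le T/J$ and the total mass is at most $n\lambda^3$. Lemma 14(e) therefore yields
$$0\le-\sum_{s\le t\text{ accepted}}\omega_s\le C\Big(\frac TJ+\frac n\lambda\Big).\tag{15}$$

Coins lie in $U$, so $Pz$ is a function of its era's matrix $G$ alone. Its norm is at most $\lambda^3\sqrt T\le\lambda^{24}$. The Gaussian vector $(P-\Pi)\bar g$ is independent of that matrix. With probability $1-o(1)$, we thus have $|\langle(P-\Pi)\bar g,z\rangle|\le\lambda^{25}$ for all eras and times.

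Fix an outcome for which all the probabilistic estimates hold. Call $t$ *near* if $t=0$ or $\|Pv_t\|\le\lambda^{25}$. All accepted moves are near. By (6), (9) and (14), for near $t$,
$$|F_t-\langle g_0,y_t\rangle|\le Cn/\lambda,\qquad\|D_t-g_0\|\le C\sqrt{n/\lambda}.\tag{16}$$

#### Step 8. Constructing the objective

At the near points, prescribe values $F_t-\langle g_0,y_t\rangle$ and gradients $D_t-g_0$. Prescribe zero values and gradients at all points whose distance from the near points is at least $\sqrt{n/\lambda}$. By Lemma 16 and (16), Lemma 13 applies. It gives a function $\xi$ with $C$-Lipschitz gradient such that, everywhere,
$$|\xi|\le Cn/\lambda,\qquad\|\nabla\xi\|\le C\sqrt{n/\lambda}.$$

Add to $\xi$ a small positive multiple of a smooth function supported close to the accepted points. Take this function to equal $-t$ at the point accepted at time $t$, and $0$ at all other evaluated points. Lemma 17 makes this well defined. It also shows that no rejected point is accepted later. The bounds on $\xi$ persist, and $\ell(x)=\langle g_0,x\rangle+\xi(x)$ satisfies, for every near $t\ge1$,
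$$\ell(y_t)<\ell(x_{t-1})\iff\text{move }t\text{ is accepted in Step 5}.$$
Also $\sqrt n/2\le\|\nabla\ell\|\le2\sqrt n$ everywhere.

Let $A\in[n,n\lambda]$ be at least ten times the right side of (15). Define
$$\hat f=\alpha^2+n\beta^2,\qquad\alpha(x)=(A+\ell(x))_+,\qquad\beta(x)=(\|Px\|-\lambda^{24})_+ .$$

*The run.* On the intended run, $\beta=0$ by (2), and $\alpha\ge0.8A$. So every near move receives its intended decision. Any other move has $\hat f(y_t)\ge n(\lambda^{25}-2\lambda^{24})^2>A^2=\hat f(0)$, and is rejected as intended. Thus the intended run is the run on $\hat f$, and $\hat f(x_T)\ge0.64A^2$.

*The minimum.* The function $\hat f$ is nonnegative and vanishes at $-2Ag_0/\|g_0\|^2$.

*Smoothness.* Outside the support of $\xi$, the gradient $\nabla\ell$ is constant. A point in the support is within $\sqrt{n/\lambda}$ of a near point, where $\ell\le\lambda^3$. So $\alpha\le2A$ on the support. It follows that $\nabla\hat f$ is $C_1A$-Lipschitz for an absolute constant $C_1\ge1$.

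*The PL inequality.* We have $\nabla\hat f=2\alpha\nabla\ell+2n\beta u$, where $u=Px/\|Px\|$ when $\beta>0$. If both $\alpha$ and $\beta$ are positive, then $\langle g_0,x\rangle\ge-2A$ and $\|Px\|\ge\lambda^{24}$. Hence
$$\langle\nabla\ell,u\rangle\ge-2\lambda^{17}-C\sqrt{n/\lambda}\ge-\tfrac12\|\nabla\ell\| .$$
In all cases, therefore, $\|\nabla\hat f\|^2\ge2\alpha^2\|\nabla\ell\|^2+2n^2\beta^2\ge\frac n2\hat f$.

*Rescaling.* Given the dimension in Theorem 9, keep the largest number of coordinates of the form $\lambda^{40}$, and let the objective ignore the others. This changes the dimension by a factor of at most $2^{40}$. We continue to write $n=\lambda^{40}$.

Put $A=nQ/(4C_1)$. For $Q_0$ large and $c$ small, the hypotheses of the theorem ensure that $J$ is large, $T\le n\lambda$ and $n\le A\le n\lambda$. They also ensure that the right side of (15) is at most $A/10$. Apply the construction to the list $\sqrt{A/C_1}\,v_t$, and set
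$$f(x)=A^{-2}\hat f\big(\sqrt{A/C_1}\,x\big).$$
Then $f$ is 1-smooth, $f^*=0$, $f(0)=1$ and $\|\nabla f\|^2\ge2f/Q$. The run of the original list has $f(x_T)\ge0.64$. This proves Theorem 9. ∎

## B Proofs of Section 4

**Proof of Theorem 10.** Suppose a round starts with gap $\Delta\ge Qr^2$. One of its levels satisfies $\frac12\sqrt{\Delta/Q}\le\gamma\le\sqrt{\Delta/Q}$. When that pass starts, either the gap is already at most $\Delta/2$, or the PL inequality gives $\|\nabla f\|\ge\gamma$. By Theorem 5, the round multiplies the gap by at most $1-1/(512\Lambda Q)$. Thus $O(\Lambda Q\log(R/r))$ rounds suffice, and each costs $O(n\log(R/r))$ evaluations. ∎

**Proof of Theorem 11.** Suppose stage $s$ starts with gap at most $2^{-s}R^2$. While the gap exceeds half of this, the gradient norm is at least the level of the stage. Each pass then gains at least $2^{-s}R^2/(128\Lambda Q)$. So the stage ends with gap at most $2^{-s-1}R^2$. It costs $O(nQ\log n)$ evaluations, which proves the first claim. For the second, use monotone invariance and $\|x-x^*\|^2\le2Q(f(x)-f^*)$. ∎

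**Proof of Corollary 12.** The first claim combines Theorems 9 and 11. For the second, repeat the pass at level $Q^{-1/2}$. By Theorem 5, at most $128\Lambda Q$ passes can start at points with gradient norm above $Q^{-1/2}$. Conversely, every iterate in Theorem 9 has gap above $1/2$, so its gradient norm exceeds $Q^{-1/2}$. ∎
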